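\documentclass[12pt]{amsart}
\usepackage[hmargin=0.8in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eq}{\mathbf{e}_q}
\newcommand{\diff}{{\rm d}}
\newcommand{\lev}{L\'{e}vy }
\newcommand{\wt}{\widetilde}

\title{What Optimal Alarm Levels Reveal about a Jump Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A bank that times its recapitalization optimally acts when its net worth falls to a certain level. We ask whether these levels, in the alarm problem of Egami and Yamazaki with constant regret rate, determine the underlying \lev process when they are recorded for all cost weights at several discount rates. For processes of unbounded variation with downward jumps, there are three cases, according to the tail of these jumps. If the tail is not mean-periodic, as for Gaussian or variance gamma jumps, any three discount rates suffice and two in general do not. If it is mean-periodic but not exponential, every unbounded set of rates suffices and finite sets in general do not. If it is exponential, there are two different jump diffusions with this tail whose alarm levels agree for every weight and every discount rate. We also find that every \lev process with downward jumps is determined by its downward Wiener--Hopf factor along any unbounded set of killing rates.
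\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} Credit risk management; Inverse optimal stopping; \lev processes; Wiener--Hopf factorization; Creeping\\
Mathematics Subject Classification (2020): Primary: 60G51 Secondary: 60G40, 91G40}

\section{Introduction}

A regulator seldom sees the model that a bank uses for its own net worth. What it can ask for is the bank's policy: the level at which the bank would start to raise capital under given costs. Egami and Yamazaki \cite{EY} derived such a level by balancing the risk of acting too late against the cost of acting too early. They computed it for two classes of \lev processes, plotted it against the relative weight of the two costs, and reported that upward jumps make little difference to it.

In this paper, we read these plots in the opposite direction and ask how many of them are needed to recover the process. There is reason to doubt that any number will do. An alarm set at a positive level can be defeated only by a downward jump, so the drift, the volatility and the upward jumps enter only indirectly. We show that three plots nevertheless suffice in many standard models. On the other hand, for some of the jump diffusions that \cite{EY} solves in closed form, all the plots together do not.

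\subsection{Problem}\label{sub:problem}
Let the net worth $X$ be a real \lev process. We write $\E^x$ for the expectation when $X_0=x$, and $\E=\E^0$. Let $\Pi$ be the \lev measure on $(0,\infty)$ of the sizes of the \emph{downward} jumps, and put $\overline\Pi(x):=\Pi[x,\infty)$. Define
\[
\tau_A:=\inf\{t\ge0:X_t\le A\},\quad A\ge 0.
\]
The capital requirement is violated at time $\theta:=\tau_0$. Given a discount rate $q>0$ and a weight $\gamma>0$, the bank minimizes
\[
U_x(\tau):=\E^x\left[e^{-q\theta}1_{\{\tau=\theta<\infty\}}\right]+\gamma\,\E^x\left[\int_\tau^\theta e^{-qt}\diff t\right]
\]
over stopping times $\tau\le\theta$. This is the problem of \cite{EY} with regret rate $h\equiv1$. The \emph{alarm level} is
\[
A_q^*(\gamma):=\sup\{x>0:\tau=0\text{ minimizes }U_x\},\qquad \sup\varnothing:=0,
\]
and we call $\gamma\mapsto A^*_q(\gamma)$ the \emph{alarm curve} at rate $q$. A set $Q\subset(0,\infty)$ \emph{identifies} $X$ if every \lev process with the same alarm curves at all $q\in Q$ has the law of $X$. No restriction is placed on the competing process.

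We call $\Pi$ \emph{mean-periodic} if some nonzero finite signed measure $\nu$ on $[0,\infty)$ satisfies
\begin{equation}\label{mp}
\int_{[0,\infty)}\overline\Pi(A+y)\,\nu(\diff y)=0\quad\text{for all }A>0,
\end{equation}
and \emph{exponential} if $\overline\Pi(x)=\lambda e^{-\eta x}$ for some $\lambda,\eta>0$. Exponential, phase-type and bounded jumps are mean-periodic. Stable, variance gamma and Gaussian jumps are not; see Section \ref{sec:examples}.

Fix $\Pi\ne0$, and call $Q$ \emph{sufficient} if it identifies every process of unbounded variation with downward jump measure $\Pi$. Our main result is the following classification.
\begin{enumerate}
\item If $\Pi$ is not mean-periodic, then $Q$ is sufficient if and only if it has at least three elements (Propositions \ref{prop:three} and \ref{prop:two}).
\item If $\Pi$ is mean-periodic but not exponential, then no finite set is sufficient and every unbounded set is (Propositions \ref{prop:finite} and \ref{prop:unbounded}).
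\item If $\Pi$ is exponential, then not even $(0,\infty)$ is sufficient (Proposition \ref{prop:exp}).
\end{enumerate}
In case (1), three rates also identify every process of bounded variation, provided $-X$ is not a subordinator.

\subsection{Literature review}
The alarm problem is solved in \cite{EY} for spectrally negative processes and for the double exponential jump diffusion of Kou and Wang \cite{KW}; see also \cite{EY2}. We need its solution for a general \lev process. This follows from the known technique of rewriting a running cost in terms of a running extremum, as in Bank and El Karoui \cite{BE} and Boyarchenko and Levendorski\u{\i} \cite{BL}, and we claim no novelty for that step.

Inverse optimal stopping has mainly been studied for diffusions. Alfonsi and Jourdain \cite{AJ}, Ekstr\"om and Hobson \cite{EH} and Hobson and Klimmek \cite{HK} recover a diffusion from the values of a family of perpetual problems. Klimmek \cite{Kl} uses values together with indifference levels. In our problem the process has jumps and only the levels are observed.

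The closest results belong to fluctuation theory. Following a question of Vigon, Chaumont and Doney \cite{CD} conjectured that a non-degenerate random walk is determined by one of its space-time Wiener--Hopf factors. Kwa\'snicki \cite{Kw} proved this, and with it the corresponding statement for \lev processes; he also discusses earlier work of Ostrovski\u{\i} and Ulanovski\u{\i}. We borrow two ideas from these papers. The failure of \eqref{mp} is essentially the injectivity condition in Section 3 of \cite{CD}, under which a step distribution is determined by its first two convolution powers on a half-line. Our Lemma \ref{lem:powers} is a variant of Lemma 5 of \cite{Kw}.

Alarm curves give less information than these results require. By an identity of Vigon \cite{V}, the curve at rate $q$ encodes the jump measure of the descending ladder height process at killing rate $q$, but not its drift, which describes creeping. Moreover, we use only some values of $q$. The missing drift changes the answer: it is the reason why three rates are needed in (1), and it makes (3) possible. When the drift is supplied, our arguments strengthen Kwa\'snicki's theorem for \lev processes with downward jumps; see Remark \ref{rem:WH}.

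\subsection{Outline}
Section \ref{sec:model} computes the alarm curve and turns equality of curves into an identity between transforms. Sections \ref{sec:nonmp}, \ref{sec:mp} and \ref{sec:exp} treat the three cases. Section \ref{sec:examples} applies the results to specific models. The longer proofs are collected in the appendix.

\section{Mathematical Model}\label{sec:model}

Let $\psi(z):=\log\E[e^{zX_1}]$, $z\in i\R$, be the exponent of $X$, let $\sigma$ be its Gaussian coefficient and $\mathcal L$ its generator. Let $\overline X$ and $\underline X$ be the running supremum and infimum, and $\eq$ an independent exponential time of rate $q$. Put
\[
M_q(z):=\E\big[e^{z\overline X_{\eq}}\big],\quad \operatorname{Re}z\le0.
\]
Objects belonging to a second \lev process $\wt X$ carry a tilde. We use the following standard facts, for $X_0=0$; see Chapter VI of \cite{B} and Chapters 6--7 of \cite{Ky}.
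\begin{itemize}
\item[(W1)] $X_{\eq}-\underline X_{\eq}$ is independent of $\underline X_{\eq}$ and has the law of $\overline X_{\eq}$.
\item[(W2)] $\log M_q(z)=\int_0^\infty t^{-1}e^{-qt}\,\E[e^{zX_t^+}-1]\,\diff t$.
\item[(W3)] The functions $z\mapsto1/M_q(-z)$ and $z\mapsto 1/\E[e^{z\underline X_{\eq}}]$ are Laplace exponents of killed subordinators. The second has positive drift if and only if $X$ creeps downward. A process of bounded variation creeps downward if and only if its drift is strictly negative.
\end{itemize}

\subsection{The alarm curve}
Define
\[
\Gamma_q(A):=\E\big[\overline\Pi(A+\overline X_{\eq})\big],\quad A>0.
\]
This function is finite, non-increasing and left-continuous, and it vanishes at infinity. The next result, proved in the appendix, shows that it is the inverse of the alarm curve.

\begin{proposition}\label{prop:forward}
For any \lev process and any $x>0$, the time $\tau=0$ minimizes $U_x$ if and only if $\Gamma_q(x)\ge\gamma$. If $A^*:=A_q^*(\gamma)>0$, then $\tau_{A^*}$ is optimal. If $A^*=0$, then $U_x(\tau_\varepsilon)$ tends to the infimum of $U_x$ as $\varepsilon\downarrow0$.
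\end{proposition}

Thus $A^*_q(\gamma)\ge x$ if and only if $\Gamma_q(x)\ge\gamma$, and two processes have the same alarm curve at rate $q$ exactly when $\Gamma_q=\wt\Gamma_q$.

\subsection{Reduction to an identity between transforms}
For a finite signed measure $\nu$ on $\R$, write $\hat\nu(z):=\int e^{zx}\nu(\diff x)$. Let $\A$ be the set of functions $(1-z)^n\hat\nu(z)$ on $i\R$, where $n\ge0$ is an integer. Let $\A_+$ be the subset for which $\nu$ is carried by $[0,\infty)$. Since $1/(1-z)$ is the transform of the exponential law, both sets are real algebras containing the polynomials. Every element of $\A_+$ extends continuously to the closed left half-plane, analytically inside and with polynomial growth. Identities in $\A_+$ therefore hold on that half-plane. Every \lev exponent lies in $\A$, as one sees by writing $e^{zx}-1-zx=z^2x^2\int_0^1(1-s)e^{szx}\diff s$ for the small jumps.

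Let $\mathcal D:=C_c^\infty(-\infty,0)$. For $f\in\A$ and $\varphi(x)=\int e^{iux}\check\varphi(u)\diff u$ in $\mathcal D$, put
\[
\langle f,\varphi\rangle:=\int_\R f(iu)\check\varphi(u)\diff u .
\]
Then $\langle\hat\nu,\varphi\rangle=\int\varphi\,\diff\nu$ and $\langle zf,\varphi\rangle=\langle f,\varphi'\rangle$. Moreover,
\begin{equation}\label{plus}
f\in\A_+\iff\langle f,\varphi\rangle=0\text{ for all }\varphi\in\mathcal D.
\end{equation}
The forward implication is clear. Conversely, if $(1-z)^n\hat\nu$ annihilates $\mathcal D$, then $(1+\diff/\diff x)^n\nu=0$ on $(-\infty,0)$. There $\nu$ has a density $e^{-x}$ times a polynomial, which must vanish because $\nu$ is finite.

If $\nu$ is carried by $[0,\infty)$, then
\begin{equation}\label{hankel}
\langle\hat\nu\psi,\varphi\rangle=\int\mathcal L\varphi\,\diff\nu=\iint\varphi(y-u)\,\Pi(\diff u)\nu(\diff y)=\int\varphi(-u)\,\Lambda^\nu(\diff u),
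\end{equation}
where $\Lambda^\nu[A,\infty)$ is the left-hand side of \eqref{mp}. Since $1-z$ is invertible in $\A_+$, we obtain the following criterion.

\begin{lemma}\label{lem:mp}
$\Pi$ is mean-periodic if and only if $f\psi\in\A_+$ for some nonzero $f\in\A_+$.
\end{lemma}

By (W3) and \eqref{plus}, $M_q$ is invertible in $\A_+$. By (W1) and (W3),
\begin{equation}\label{key}
(q-\psi(z))M_q(z)=\frac q{\E[e^{z\underline X_{\eq}}]}=q+d_qz+\int_{(0,\infty)}(1-e^{-zu})\Lambda_q(\diff u)
\end{equation}
for some $d_q\ge0$ and some measure $\Lambda_q$. Pairing with $\varphi\in\mathcal D$ and using \eqref{hankel} gives Vigon's identity
\[
\Lambda_q[A,\infty)=\Gamma_q(A),\quad A>0.
\]
This proves the first part of the next lemma.

\begin{lemma}\label{lem:key}
\begin{enumerate}
\item $X$ and $\wt X$ have the same alarm curve at rate $q$ if and only if
\begin{equation}\label{same}
(q-\wt\psi)\wt M_q-(q-\psi)M_q=\delta_qz
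\end{equation}
for some real $\delta_q$. In that case $\delta_q=\wt d_q-d_q$.
\item Suppose that $M$ is invertible in $\A_+$, that $M(0)=1$, and that $(q-\psi)M$ is the Laplace exponent of a killed subordinator. Then $M=M_q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (2) is the usual Liouville argument. The function $M/M_q$ extends to the left half-plane with polynomial growth and no zeros. On $i\R$ it is also the ratio of two Laplace exponents of subordinators killed at rate $q$. On the right half-plane these have at most linear growth and real part at least $q$. So $M/M_q$ extends to an entire function with polynomial growth and no zeros, which is constant.
\end{proof}

\section{Non-Mean-Periodic Case}\label{sec:nonmp}

We first show that three curves identify the process. We then describe everything that two curves leave undetermined in the spectrally negative model.

\subsection{Three discount rates}
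By (W2) and dominated convergence,
\[
\kappa(q):=\lim_{z\to-\infty}\frac{M_q(z)}{M_1(z)}=\exp\left(\int_0^\infty\frac{e^{-t}-e^{-qt}}t\,\p\{X_t>0\}\,\diff t\right).
\]

\begin{lemma}\label{lem:concave}
If $\Pi\neq0$ and $-X$ is not a subordinator, then $\kappa$ is strictly concave.
\end{lemma}
\begin{proof}
For $z<0$ we have $M_q(z)=1-\E[e^{-qT}]$, where $T$ is the first passage time above an independent exponential level of rate $-z$. Hence $\kappa$ is concave. It is also analytic, so if it is not strictly concave, then $\kappa(q)=a+bq$ for all $q>0$. In that case
\[
\int_0^\infty e^{-qt}\p\{X_t>0\}\diff t=\frac{\kappa'(q)}{\kappa(q)}=\frac b{a+bq}.
\]
By the assumptions, $X_t$ takes each sign with positive probability for every $t>0$. So $b>0$ and $\p\{X_t>0\}=e^{-at/b}$ for a.e.\ $t$. Choose $t$ such that this holds at all multiples of $t$. Then $\p\{X_{nt}>0\}=\p\{X_t>0\}^n$, so that a.s.\ $X_{nt}$ is positive only if all $n$ increments over steps of length $t$ are positive. For large $n$, however, there is positive probability that the first increment is negative and the others outweigh it.
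\end{proof}

Suppose now that $\Pi$ is not mean-periodic and that the alarm curves of $X$ and $\wt X$ agree on a set $Q$ with at least two elements. Dividing \eqref{same} by $\wt M_q$ gives $\wt\psi-\psi M_q/\wt M_q\in\A_+$. Hence
\[
\psi\,\big(M_q/\wt M_q-M_p/\wt M_p\big)\in\A_+,\quad p,q\in Q.
\]
By Lemma \ref{lem:mp}, the ratio $R:=\wt M_q/M_q$ does not depend on $q\in Q$. Dividing \eqref{same} by $M_q$ instead gives
\begin{equation}\label{affine}
\frac{\delta_qz}{M_q}=q(R-1)+\psi-R\wt\psi,\quad q\in Q.
\end{equation}
Subtract the same identity for $p$ and multiply by $M_q$:
\[
z\left(\delta_q-\delta_p\frac{M_q}{M_p}\right)=(q-p)(\wt M_q-M_q).
\]
This is an identity in $\A_+$ whose right-hand side is bounded on the left half-plane. Letting $z\to-\infty$, we find a constant $\delta$ such that
\begin{equation}\label{delta}
\delta_q=\delta\kappa(q),\quad q\in Q.
\end{equation}

\begin{proposition}\label{prop:three}
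Suppose that $\Pi$ is not mean-periodic.
\begin{enumerate}
\item If $-X$ is not a subordinator, then any three discount rates identify $X$.
\item If the alarm curves of $X$ and $\wt X$ agree at two rates, and $d_q=\wt d_q$ at one of them, then $X$ and $\wt X$ have the same law. The condition on $d_q$ holds if neither process creeps downward.
\end{enumerate}
\end{proposition}
\begin{proof}
It is enough to show that $\delta=0$, because \eqref{affine} at two rates then gives $R=1$ and $\psi=\wt\psi$. In (2) this is immediate from \eqref{delta}. In (1), equation \eqref{affine} shows that the three points $(q,\delta_q/M_q(z))$, $q\in Q$, are collinear for every $z\in i\R\setminus\{0\}$. Letting $z\to0$, so are the points $(q,\delta\kappa(q))$. By Lemma \ref{lem:concave}, $\delta=0$.
\end{proof}

The restriction in (1) is necessary. If $-X$ is a subordinator, then $\Gamma_q=\overline\Pi$ for all $q$, whatever the drift.

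\subsection{Two discount rates in the spectrally negative model}
Let $X$ have no upward jumps, and suppose that $\Pi\ne0$ and that $-X$ is not a subordinator. Then $\psi$ extends to a strictly convex function on $[0,\infty)$. If $\zeta_q$ is the positive root of $\psi=q$, then
\begin{equation}\label{sn}
M_q(z)=\frac{\zeta_q}{\zeta_q-z},\qquad d_q=\frac{\sigma^2\zeta_q}2,\qquad\Gamma_q(A)=\int_A^\infty\big(1-e^{-\zeta_q(u-A)}\big)\Pi(\diff u).
\end{equation}
In particular, $\Gamma_q(A)=\gamma$ is the fit condition of \cite{EY} for $h\equiv1$.

Fix $q_1<q_2$. Let $\ell$ be the affine function with $\ell(\zeta_{q_i})=q_i$, $i=1,2$, and let $s>0$ be its slope. Define
\[
\psi_k(z):=\frac{\psi(z)-kz\ell(z)}{1-kz}.
\]

\begin{proposition}\label{prop:two}
For $X$ as above, the functions $\psi_k$, $0\le k\le\sigma^2/(2s)$, are the exponents of distinct \lev processes whose alarm curves at $q_1$ and $q_2$ are those of $X$. If $\Pi$ is not mean-periodic, there is no other such process, and so $\{q_1,q_2\}$ identifies $X$ if and only if $\sigma=0$.
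\end{proposition}

The proof is in the appendix. For $k>0$, the new process has bounded variation and exponential upward jumps. Thus two curves need not even reveal whether a Brownian component is present.

\section{Mean-Periodic Case}\label{sec:mp}

Here finitely many curves can fail, and we turn instead to the behavior of \eqref{same} for large $q$.

\subsection{Finitely many discount rates}
A measure satisfying \eqref{mp} can be used to change the upward jumps without moving any of finitely many prescribed curves.

\begin{proposition}\label{prop:finite}
Let $Y$ be a \lev process whose downward jump measure is mean-periodic, and let $Q\neq\varnothing$ be finite. By adding to $Y$ independent compound Poisson processes with positive jumps and arbitrarily small rate, one can obtain processes $X$ and $\wt X$ with different laws such that, for every $q\in Q$, their infima at time $\eq$ have the same law. In particular, their alarm curves agree on $Q$.
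\end{proposition}
\begin{proof}
Let $\psi_Y$ be the exponent of $Y$, and take $f$ as in Lemma \ref{lem:mp}. After multiplying by $z/(1-z)^n$ with $n$ large, we may assume that $f(0)=0$, $f=\hat\nu_1$ and $f\psi_Y=\hat\nu_2$, with $\nu_1,\nu_2$ carried by $[0,\infty)$. Let $\omega$ be the probability measure proportional to $|\nu_1|+|\nu_2|$, and put $\xi:=\sum_{j\ge1}j^{-2}\omega^{*j}$. Since $\sum_{i+j=n}(ij)^{-2}\le14n^{-2}$, we have $\xi*\xi\le14\xi$. Hence the vector space
\[
\mathcal B:=\{\hat\nu:|\nu|\le c\,\xi\text{ for some }c>0\}
\]
is closed under products. It contains $f$, $f\psi_Y$ and $\hat\xi$.

For $\varepsilon>0$, let $\psi:=\psi_Y+\varepsilon(\hat\xi-\hat\xi(0))$. Then $f\cdot(q-\psi)\in\mathcal B$, so the functions
\[
g:=\prod_{q\in Q}\big(f\cdot(q-\psi)\big)\qquad\text{and}\qquad g_q:=\frac g{q-\psi},\quad q\in Q,
\]
belong to $\mathcal B$. They vanish at $0$, and $g\ne0$ because $q-\psi$ has no zero on $i\R$. Write $g=\hat\nu$. For small $t>0$ the measure $\varepsilon\xi+t\nu$ is nonnegative and has the same mass as $\varepsilon\xi$. So $\wt\psi:=\psi+tg$ is an exponent of the required form, and
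\[
q-\wt\psi=(q-\psi)(1-tg_q),\quad q\in Q.
\]
For small $t$, the geometric series shows that each $1-tg_q$ is invertible in $\A_+$. By Lemma \ref{lem:key}(2), $\wt M_q=M_q/(1-tg_q)$. Thus $(q-\wt\psi)\wt M_q=(q-\psi)M_q$, and \eqref{key} completes the proof.
\end{proof}

\subsection{Unbounded sets of discount rates}
The following two lemmas hold for any \lev process and are proved in the appendix.

\begin{lemma}\label{lem:powers}
If $\Pi\ne0$ and $0\ne g\in\A_+$, then $g\psi^j\notin\A_+$ for some $j\ge1$.
\end{lemma}

\begin{lemma}\label{lem:large}
Let $m_q:=\E[\overline X_{\eq}\wedge1]$. There is a constant $c$ such that
\[
|M_q(z)-1-m_qz|\le c\,|1-z|^2/q,\quad z\in i\R,\ q\ge1.
\]
As $q\to\infty$ we have $m_q\to0$, and $qm_q\to\infty$ if $X$ has unbounded variation.
\end{lemma}

For unbounded variation, the term $m_qz$ is therefore visible above errors of order $1/q$. It supplies one more equation, which eliminates the unknown $\delta_q$ unless the jumps are exponential.

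\begin{proposition}\label{prop:unbounded}
Suppose that $\Pi\ne0$ and that the alarm curves of $X$ and $\wt X$ agree on an unbounded set $Q$. Then $X$ and $\wt X$ have the same law in each of the following cases:
\begin{enumerate}
\item $X$ has unbounded variation and $\Pi$ is not exponential;
\item $d_q=\wt d_q$ for $q\in Q$, as happens when neither process creeps downward.
\end{enumerate}
\end{proposition}
\begin{proof}
As $q\to\infty$, $\Gamma_q\to\overline\Pi$ at continuity points. Hence $\Pi=\wt\Pi$, and $g:=\wt\psi-\psi$ lies in $\A_+$ by \eqref{plus} and \eqref{hankel}. Suppose that $g\ne0$. By Lemma \ref{lem:powers} there is a least $n\ge0$ with $g\wt\psi^{n+1}\notin\A_+$. Put $H:=g\wt\psi^n\in\A_+$ and $a_q:=q^n\delta_q$.

Equation \eqref{same} reads $gM_q+\delta_qz=(q-\wt\psi)(\wt M_q-M_q)$. Multiplying by $q^n$ gives
\[
\frac{HM_q+a_qz}{q-\wt\psi}=q^n(\wt M_q-M_q)-M_q\sum_{j=0}^{n-1}q^{n-1-j}g\wt\psi^j\in\A_+.
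\]
Multiply this by $q^2$ and subtract $q(HM_q+a_qz)\in\A_+$ to get
\[
(HM_q+a_qz)\left(\wt\psi+\frac{\wt\psi^2}{q-\wt\psi}\right)\in\A_+.
\]
On $i\R$ we have $|q-\wt\psi|\ge q$, and $H$ and $\wt\psi$ have polynomial growth. So \eqref{plus} and Lemma \ref{lem:large} show that, for each $\varphi\in\mathcal D$,
\begin{equation}\label{expansion}
\langle H\wt\psi,\varphi\rangle+m_q\langle zH\wt\psi,\varphi\rangle+a_q\langle z\wt\psi,\varphi\rangle=O\left(\frac{1+|a_q|}q\right),\quad q\to\infty\text{ in }Q.
\end{equation}
In case (2) we have $a_q=0$. Then $H\wt\psi$ annihilates $\mathcal D$, contrary to the choice of $n$.

Consider case (1). The functional $\langle z\wt\psi,\varphi\rangle=\int\varphi'(-u)\Pi(\diff u)$ is not zero, since $\Pi$ is not a multiple of Lebesgue measure. Taking $\varphi$ outside its kernel in \eqref{expansion} shows that $a_q=O(1)$. For $\varphi$ in its kernel, it follows that
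\[
\langle H\wt\psi,\varphi\rangle+m_q\langle zH\wt\psi,\varphi\rangle=O(1/q).
\]
Both brackets vanish, because $m_q\to0$ and $qm_q\to\infty$. Hence there are real constants $c_1,c_2$ with
\[
\langle H\wt\psi,\varphi\rangle=c_1\langle z\wt\psi,\varphi\rangle\quad\text{and}\quad\langle zH\wt\psi,\varphi\rangle=c_2\langle z\wt\psi,\varphi\rangle,\quad\varphi\in\mathcal D.
\]
Here $c_1\ne0$, since $H\wt\psi\notin\A_+$. Applying the first identity to $\varphi'$ and comparing with the second gives $c_1\Pi''=c_2\Pi'$ on $(0,\infty)$ in the sense of distributions. So $\Pi$ has a density that is either affine or a constant plus a multiple of $e^{c_2u/c_1}$. Since $\Pi\ne0$ and $\overline\Pi(1)<\infty$, $\Pi$ is exponential, which is a contradiction.
\end{proof}

\begin{remark}\label{rem:WH}\normalfont
By \eqref{key}, the law of $\underline X_{\eq}$ determines both $\Gamma_q$ and $d_q$. Hence every \lev process with $\Pi\ne0$ is determined by these laws along any unbounded set of rates, however sparse. Two rates are enough if $\Pi$ is not mean-periodic. Otherwise, by Proposition \ref{prop:finite}, no finite set is enough for all processes with that $\Pi$. The corresponding statement in \cite{Kw} uses all rates.
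\end{remark}

\begin{remark}\normalfont
The function $q\mapsto\Gamma_q(A)/q$ is a Laplace transform and hence analytic. So Proposition \ref{prop:unbounded}(1) also holds when $Q$ has a limit point in $(0,\infty)$. For mean-periodic $\Pi$, we leave open infinite sets of rates that accumulate only at $0$. We also leave open the comparison, at all rates, of two processes of bounded variation of which at least one has negative drift.
\end{remark}

\section{Exponential Case}\label{sec:exp}

We now show that exponential jumps are a true exception in Proposition \ref{prop:unbounded}(1). The exception occurs within the double exponential family of \cite{EY}, in the subfamily with only downward jumps.

\begin{proposition}\label{prop:exp}
There is $\lambda_0>0$ with the following property. Let $\sigma,\lambda,\eta>0$ satisfy $2\lambda/(\sigma^2\eta^2)<\lambda_0$, and let $X$ have exponent
\[
\psi(z)=\frac{\sigma^2z^2}2-\frac{\lambda z}{\eta+z}.
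\]
Then there are $\mu\in\R$, $0<r_1<r_2$ and a bounded positive function $m$ on $(r_1,r_2)$ such that the process with exponent
\begin{equation}\label{twin}
\wt\psi(z)=\psi(z)+\mu z+\int_0^\infty(e^{zx}-1)\left(\int_{r_1}^{r_2}e^{-rx}m(r)\diff r\right)\diff x
\end{equation}
satisfies $\wt A^*_q(\gamma)=A^*_q(\gamma)$ for all $q>0$ and $\gamma>0$.
\end{proposition}

Taking $\sigma$ large gives such a pair for every exponential $\Pi$. We describe the idea here and give the proof in the appendix.

After scaling, $\sigma^2=2$ and $\eta=1$, so that $\Gamma_q(A)=\lambda e^{-A}M_q(-1)$. Suppose that $\wt\psi=q$ has two distinct roots $z_1,z_2$ in the left half-plane. Then \eqref{key} gives
\[
\lambda\wt M_q(-1)=-q\,(1+1/z_1)(1+1/z_2),
\]
as in the explicit threshold of \cite{EY}. We must therefore move the two roots while keeping this product fixed, for all $q$ at once. We first do so near the pole $z=-1$. We then continue the resulting function to a slit plane, and check that its jump across the slit has the sign required of a \lev exponent.

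\begin{remark}\normalfont
The two processes are far apart. With the above scaling, as $\lambda\downarrow0$ the exponent that we construct converges to
\[
\tfrac14\Big(1+z+\sqrt{z^2-14z+1}\Big)^2,
\]
where the square root is asymptotic to $z$ at infinity. This function is $z^2-6z-15+O(1/z)$ at infinity and $16z^2+O(z^3)$ at zero. So for small $\lambda$, the process $\wt X$ has drift close to $-6$, upward jumps at a rate close to $15$, and about sixteen times the variance of $X$.
\end{remark}

\section{Examples}\label{sec:examples}

We finish by locating some standard models in the classification. Part (2) of the next lemma extends the criterion in Theorem 3.1 of \cite{CD} and adds its converse.

\begin{lemma}\label{lem:examples}
\begin{enumerate}
\item If $\Pi$ has bounded support or is of phase type, it is mean-periodic.
\item Let $\overline\Pi(x)=\int_{(0,\infty)}e^{-rx}\omega(\diff r)$ for a measure $\omega\ge0$. Then $\Pi$ is mean-periodic if and only if the support $S$ of $\omega$ in $(0,\infty)$ is countable and $\sum_{r\in S}r/(1+r^2)<\infty$.
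\item If $\Pi$ has unbounded support and $\int_1^\infty e^{ru}\Pi(\diff u)<\infty$ for all $r$, it is not mean-periodic.
\end{enumerate}
\end{lemma}

The tempered stable densities $Ce^{-\lambda u}u^{-1-\alpha}$ with $-1<\alpha<2$ include the stable and variance gamma cases. For them $S$ is a half-line, so they are not mean-periodic. Consider a spectrally negative process with such jumps and non-monotone paths. If $\sigma=0$, as in the tempered stable and variance gamma examples of \cite{EY}, any two alarm curves identify it among all \lev processes. If $\sigma>0$, exactly three are needed. Three curves continue to suffice when arbitrary upward jumps are added. By part (3), three also suffice for Merton's model with Gaussian jumps.

A hyper-exponential jump diffusion with $\sigma>0$ and at least two distinct downward exponents is identified by any unbounded set of rates. With a single exponent, Proposition \ref{prop:exp} shows that identification can fail altogether. We do not claim that it fails for every choice of parameters.

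\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:forward}}
Fix $x>0$ and a stopping time $\tau\le\theta$. The compensation formula gives
\[
\E^x\left[e^{-q\theta}1_{\{\tau=\theta<\infty,\,X_{\theta-}>0\}}\right]=\E^x\int_0^\tau e^{-qt}\,\overline\Pi(X_t)\diff t.
\]
Hence
\begin{equation}\label{comp}
U_x(\tau)-U_x(0)\ge\E^x\int_0^\tau e^{-qt}\big(\overline\Pi(X_t)-\gamma\big)\diff t,
\end{equation}
with equality for $\tau=\tau_A$, $A>0$. By quasi-left-continuity, for each $A\ge0$ we have $\tau_{A+\varepsilon}\uparrow\tau_A$ a.s.\ as $\varepsilon\downarrow0$. In particular, a.s.\ $\underline X_t>A$ if and only if $t<\tau_A$.

For $y\in\R$, let $f_n(y):=\overline\Pi(y\vee n^{-1})$ and $g_n(y):=\E[f_n(y+\overline X_{\eq})]$. These functions are bounded and non-increasing. By (W1) and the strong Markov property,
\[
\E^x\int_\tau^\infty e^{-qt}f_n(X_t)\diff t=\E^x\int_\tau^\infty e^{-qt}g_n\Big(\inf_{\tau\le s\le t}X_s\Big)\diff t\le\E^x\int_\tau^\infty e^{-qt}g_n(\underline X_t)\diff t.
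\]
Equality holds for $\tau=0$ and for $\tau=\tau_A$, since then $X_\tau=\underline X_\tau$. Subtract this from the equality for $\tau=0$ and let $n\to\infty$ by monotone convergence. Together with \eqref{comp}, this gives
\[
U_x(\tau)-U_x(0)\ge\E^x\int_0^\tau e^{-qt}\big(\Gamma_q(\underline X_t)-\gamma\big)\diff t\ge-\E^x\int_0^\theta e^{-qt}\big(\gamma-\Gamma_q(\underline X_t)\big)^+\diff t,
\]
where the first inequality is an equality for $\tau=\tau_A$, $A>0$.

Let $a:=\sup\{A>0:\Gamma_q(A)\ge\gamma\}$. By left-continuity, $\Gamma_q(A)\ge\gamma$ if and only if $A\le a$. So the lower bound is attained by $\tau_a$ if $a>0$, and approached by $\tau_\varepsilon$ if $a=0$. The bound is zero for $x\le a$ and strictly negative for $x>a$. Hence $a=A^*$, and all the claims follow.

\subsection{Proof of Proposition \ref{prop:two}}
The function $\psi(z)-\sigma^2z^2/2$ is convex on $[0,\infty)$ and vanishes at $0$, so $\psi(z)/z-\sigma^2z/2$ is non-decreasing. Therefore
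\[
q_2-q_1>\zeta_{q_2}\left(\frac{q_2}{\zeta_{q_2}}-\frac{q_1}{\zeta_{q_1}}\right)\ge\frac{\sigma^2}2\zeta_{q_2}(\zeta_{q_2}-\zeta_{q_1}),
\]
that is, $s>\sigma^2\zeta_{q_2}/2$. Let $0<k\le\sigma^2/(2s)$, and put $\rho:=1/k$ and $p:=\psi(\rho)$. Then $\rho>\zeta_{q_2}$, so $p>\ell(\rho)>0$ by strict convexity. Using \eqref{sn}, \eqref{key} and $\psi_k(0)=0$, we find
\begin{align*}
\psi_k(z)&=\ell(z)+\rho s-(p-\psi(z))M_p(z)+\rho\,\frac{p-\ell(\rho)}{\rho-z}\\
&=\Big(s-\frac{\sigma^2\rho}2\Big)z+\int(e^{-zu}-1)\Lambda_p(\diff u)+(p-\ell(\rho))\Big(\frac\rho{\rho-z}-1\Big).
\end{align*}
This is a \lev exponent. Its upward jumps are exponential with mean $k$, so different values of $k$ give different processes.

For $q\in\{q_1,q_2\}$ we have $q-\ell(z)=s(\zeta_q-z)$, and hence
\[
(q-\psi_k)(1-kz)M_q=(q-\psi)M_q-ks\zeta_qz.
\]
The right-hand side is the Laplace exponent of a killed subordinator with drift $\zeta_q(\sigma^2/2-ks)\ge0$. By Lemma \ref{lem:key}(2), the new process has $\wt M_q=(1-kz)M_q$. By Lemma \ref{lem:key}(1), the curves agree.

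Conversely, let $\Pi$ not be mean-periodic, and let $\wt X$ have the same two curves as $X$. Since $\kappa(q)$ is proportional to $\zeta_q$, \eqref{delta} gives a real $k$ with $\delta_q=-ks\zeta_q$ at both rates. Then \eqref{affine} becomes
\[
-kz(q-\ell(z))=q(R-1)+\psi-R\wt\psi,\quad q\in\{q_1,q_2\}.
\]
Thus $R=1-kz$ and $\wt\psi=\psi_k$. We have $k\ge0$ because $R$ has no zero in the left half-plane, and $k\le\sigma^2/(2s)$ because $d_q+\delta_q=\wt d_q\ge0$.

\subsection{Proof of Lemma \ref{lem:powers}}
We may assume that $g=\hat\nu_0$ with $\nu_0$ finite. Also $\psi/(1-z)^2=\hat\nu$ for a finite signed measure $\nu$. Suppose that $g\psi^j\in\A_+$ for all $j$. By \eqref{plus}, each $\nu_0*\nu^{*j}$ is then carried by $[0,\infty)$. Its transform $F_j$ satisfies $|F_j|\le\|\nu_0\|\|\nu\|^j$ on the left half-plane, where $\|\cdot\|$ is the total variation norm. We also have $F_0^{j-1}F_j=F_1^j$ there. Wherever $F_0\ne0$, it follows that
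\[
|F_0|\,|F_1/F_0|^j\le\|\nu_0\|\|\nu\|^j,\quad j\ge1,
\]
and so $|F_1/F_0|\le\|\nu\|$. Thus $F_1/F_0$ extends to a bounded analytic function on the left half-plane. Its boundary values equal $\hat\nu$ a.e., because $F_0\ne0$ a.e.\ on $i\R$. Hence $\psi/(1-z)^3$ belongs to the Hardy space $H^2$. By the Paley--Wiener theorem it annihilates $\mathcal D$. So $\psi\in\A_+$, and $\Pi=0$ by \eqref{hankel}.

\subsection{Proof of Lemma \ref{lem:large}}
For $x\ge0$ and $z\in i\R$ we have $|e^{zx}-1-z(x\wedge1)|\le3|1-z|^2(x\wedge1)^2$. Removing the jumps of absolute size larger than one and applying Doob's inequality gives $\E[(\overline X_t\wedge1)^2]\le c'(t+t^2)$ for some $c'$. These two bounds prove the estimate. Clearly $m_q\to0$.

If $f$ is smooth, bounded together with its derivatives, and $f(0)=0$, then Dynkin's formula gives
\[
q\,\E[f(X_{\eq})]=\E[\mathcal Lf(X_{\eq})]\to\mathcal Lf(0),\quad q\to\infty.
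\]
Apply this to $f:=\tanh$ and to $f_\varepsilon:=\sqrt{f^2+\varepsilon^2}-\varepsilon$. Since $f(x)+f_\varepsilon(x)\le2(x^+\wedge1)$,
\[
2\liminf_{q\to\infty}qm_q\ge\mathcal Lf(0)+\frac{\sigma^2}{2\varepsilon}+\int f_\varepsilon\,\diff N,
\]
where $N$ is the full \lev measure of $X$. As $\varepsilon\downarrow0$ we have $f_\varepsilon\uparrow|\tanh|$. So the right-hand side tends to infinity if $X$ has unbounded variation.

\subsection{Proof of Proposition \ref{prop:exp}}
Replacing $X_t$ by $X_{at}/\eta$ replaces $\Gamma_q(A)$ by $a\Gamma_{q/a}(\eta A)$. It therefore suffices to treat
\[
\psi(z)=z^2-\frac{\lambda z}{1+z}
\]
for small $\lambda>0$. All limits below are taken as $\lambda\downarrow0$, and all the functions constructed commute with complex conjugation.

Let $\zeta(q)$ be the root of $\psi=q$ near $2$. It is analytic in $(q,\lambda)$ near $(4,0)$. Put $K(q):=\zeta(q)^2+\zeta(q)-\lambda$. Since
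\begin{equation}\label{factor}
\psi(\zeta)=\frac{\zeta(\zeta^2+\zeta-\lambda)}{1+\zeta},
\end{equation}
formula \eqref{sn} gives $M_q(-1)=q/K(q)$ for real $q$ near $4$.

\smallskip
\underline{Step 1: construction near the pole}. On a small polydisc $|v|,|v'|,|\lambda|<\varrho$, expand
\[
\log K(4+v+v')=\sum_{i,j\ge0}c_{ij}(\lambda)\,v^i(v')^j,\qquad c_{ij}=c_{ji}.
\]
For $|\beta|<\varrho^2$ and $|v|<\varrho$, define
\[
C:=\exp\Big(\sum_ic_{ii}\beta^i\Big),\qquad\chi(v):=\exp\Big(\sum_{i>j}c_{ij}\beta^jv^{i-j}\Big).
\]
These functions are analytic in all their variables, $\chi(0)=1$, and
\begin{equation}\label{split}
K(4+v+v')=C\chi(v)\chi(v')\quad\text{whenever }vv'=\beta.
\end{equation}
We have $C=6$ at $\beta=\lambda=0$. By the implicit function theorem, the equation $\beta=-\lambda C$ has a solution $\beta=-6\lambda+O(\lambda^2)<0$, which we now fix. Put $w(v):=v/(C\chi(v))$. Then
\begin{equation}\label{product}
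w(v)w(v')=-\frac\lambda{K(4+v+v')}\quad\text{whenever }vv'=\beta.
\end{equation}

Since $w(0)=0$ and $w'(0)=1/C$, there is a small disc $D$ centered at $-1$, independent of $\lambda$, on which $w(v)=1+1/z$ has a univalent solution $v(z)$ with $v(-1)=0$ and $|v|<\varrho/2$. This solution is analytic in $\lambda$. Define
\[
\psi_D(z):=4+v(z)+\frac\beta{v(z)},\quad z\in D.
\]
Because $\beta/v=-\lambda/(\chi(v)w(v))$ and $\chi(0)=1$, the function $\psi_D(z)+\lambda z/(1+z)$ is analytic on $D$.

\smallskip
\underline{Step 2: an equation away from the pole}. For $|q-4|>2\sqrt{|\beta|}$, including $q=\infty$, the polynomial $t^2-(q-4)t+\beta$ has exactly one root $v'(q)$ of modulus less than $\sqrt{|\beta|}$, and this root is analytic in $q$. The function
\[
E(q):=-v'(q)+\beta\,\frac{\chi(v'(q))-1}{v'(q)}
\]
is analytic on the same set and uniformly $O(\sqrt\lambda)$. Put
\[
\epsilon(\zeta):=\frac\lambda{1+\zeta}+E(\psi(\zeta)).
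\]
Let $\widehat\C$ be the Riemann sphere. On any compact subset of $\widehat\C\setminus\{-2,-1,2\}$, the function $\epsilon$ is analytic for small $\lambda$ and tends to zero uniformly. Consider the equation
\begin{equation}\label{star}
\zeta^2+\zeta-\lambda+z\big(\zeta+4-\epsilon(\zeta)\big)=0.
\end{equation}

Let $z$ lie in a fixed compact subset of $D\setminus\{-1\}$, and let $q=\psi_D(z)$ and $v=v(z)$. For small $\lambda$ we have $v'(q)=\beta/v$, so \eqref{split} gives
\[
1+\frac1z=\frac{v\,\chi(v'(q))}{K(q)}=\frac{q-4+E(q)}{K(q)}.
\]
For $\zeta=\zeta(q)$ we have $q-K(q)=\lambda/(1+\zeta)-\zeta$. The last display therefore says that $\zeta(\psi_D(z))$ solves \eqref{star}.

\smallskip
\underline{Step 3: continuation to a slit plane}. At $\lambda=0$, equation \eqref{star} is $\zeta^2+(1+z)\zeta+4z=0$, or
\[
z=Z_0(\zeta):=7-(\zeta+4)-\frac{12}{\zeta+4}.
\]
This Joukowski map sends $\{|\zeta+4|>\sqrt{12}\}\cup\{\infty\}$ conformally onto $\widehat\C\setminus J_0$, where $J_0:=[7-4\sqrt3,7+4\sqrt3]$. Its inverse is
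\[
F_0(z):=-\tfrac12\Big(1+z+\sqrt{z^2-14z+1}\Big),
\]
where the square root is asymptotic to $z$ at infinity. Note that $F_0(-1)=2$.

We first solve \eqref{star} near $J_0$. The annulus $\mathcal R:=\{3.2<|\zeta+4|<3.75\}$ has closure in $\{\operatorname{Re}\zeta<0\}\setminus\{-2,-1\}$. The set $\mathcal E:=Z_0(\{\sqrt{12}\le|\zeta+4|<3.7\})$ is the interior of an ellipse in the right half-plane, and it contains $J_0$. For $z$ near $\overline{\mathcal E}$, both roots of the limiting equation lie in a compact subset of $\mathcal R$. By Rouch\'e's theorem, \eqref{star} has exactly two roots in $\mathcal R$ for these $z$ and small $\lambda$. By the argument principle, their sum $\Sigma(z)$ and squared difference $\Delta(z)$ are analytic in $z$, and converge uniformly to $-(1+z)$ and $z^2-14z+1$.

Hence $\Delta$ has exactly two zeros $r_1,r_2$ in $\overline{\mathcal E}$, one near each endpoint of $J_0$. By symmetry they are real, and $0<r_1<r_2$. We can write $\Delta(z)=b(z)^2(z-r_1)(z-r_2)$, with $b$ analytic and $b\to1$ uniformly. Put $J:=[r_1,r_2]$. Then
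\begin{equation}\label{root}
\tfrac12\Big(\Sigma(z)-b(z)\sqrt{(z-r_1)(z-r_2)}\Big),\quad z\in\mathcal E\setminus J,
\end{equation}
is an analytic solution of \eqref{star} with values in $\mathcal R$.

Next we solve \eqref{star} away from $J_0$ and $-1$. Write it as $z=Z_\lambda(\zeta)$. Then $Z_\lambda(\zeta)=-\zeta+O(1)$ at infinity, and $Z_\lambda\to Z_0$ in the spherical metric, uniformly on compact subsets of $\widehat\C\setminus\{-2,-1,2\}$. Let $D'$ and $\mathcal E'$ be slightly smaller versions of $D$ and $\mathcal E$. By Rouch\'e's theorem, for small $\lambda$ and $z$ in the compact set $\widehat\C\setminus(D'\cup\mathcal E')$, equation \eqref{star} has exactly one solution $F(z)$ near $F_0(z)$. It is analytic for finite $z$, it equals $-z+O(1)$ at infinity, and it converges to $F_0$.

On the overlaps, the solutions \eqref{root} and $\zeta(\psi_D(z))$ also converge to $F_0$. By uniqueness and analytic continuation they coincide with $F$. So \eqref{root} extends $F$ to $\C\setminus(D'\cup J)$, where it never takes the value $-1$, and
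\[
\wt\psi:=\psi\circ F\ \text{ on }\C\setminus(D'\cup J),\qquad\wt\psi:=\psi_D\ \text{ on }D
\]
defines a single meromorphic function on $\C\setminus J$.

\smallskip
\underline{Step 4: $\wt\psi$ is a \lev exponent}. By Step 1, $\wt\psi-\psi$ is analytic on $\C\setminus J$. It grows at most linearly at infinity, and by \eqref{root} it extends continuously to each side of $J$. Cauchy's formula gives real constants $\mu$ and $c$ such that
\[
\wt\psi(z)=\psi(z)+\mu z+c+\int_{r_1}^{r_2}\frac{m(r)}{r-z}\diff r,\qquad m(r):=\frac1\pi\operatorname{Im}\wt\psi(r+i0).
\]
For $r_1<r<r_2$, the point $\zeta=F(r+i0)$ has negative imaginary part by \eqref{root}. It has negative real part because it lies in $\mathcal R$. Hence
\[
\pi m(r)=\operatorname{Im}\psi(\zeta)=\operatorname{Im}\zeta\,\Big(2\operatorname{Re}\zeta-\frac\lambda{|1+\zeta|^2}\Big)>0.
\]
Finally, \eqref{star} at $z=0$ and \eqref{factor} give $\wt\psi(0)=0$. Thus $\wt\psi$ has the form \eqref{twin}. Let $\wt X$ be the corresponding process.

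\smallskip
\underline{Step 5: the curves agree}. We have $\wt\Gamma_q(A)=\lambda e^{-A}\wt M_q(-1)$, so \eqref{key} reads
\[
(q-\wt\psi(z))\wt M_q(z)=q+\wt d_qz+\lambda\wt M_q(-1)\frac z{1+z}.
\]
After multiplication by $1+z$ this is an identity in $\A_+$. It therefore holds in the left half-plane, away from $-1$.

Fix a small $\lambda>0$, and let $q$ be real and close to $4$. The roots of $t^2-(q-4)t+\beta$ are small, and they are distinct and nonzero because $\beta<0$. They therefore equal $v(z_1)$ and $v(z_2)$ for distinct points $z_1,z_2\in D\setminus\{-1\}$, and $\wt\psi(z_i)=q$. By the last display, the distinct numbers $w_i:=1+1/z_i$ are the two roots of
\[
qw(w-1)+\wt d_qw+\lambda\wt M_q(-1)(w-1)=0.
\]
So $w_1w_2=-\lambda\wt M_q(-1)/q$. By \eqref{product}, also $w_1w_2=-\lambda/K(q)$. Hence $\wt M_q(-1)=M_q(-1)$ for $q$ near $4$. Both sides are analytic in $q>0$, so they agree for all $q$, and $\wt\Gamma_q=\Gamma_q$ for all $q$.

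\subsection{Proof of Lemma \ref{lem:examples}}
(1) For bounded support, take $\nu$ to be a point mass beyond the support. For phase type, the functions $\overline\Pi(\cdot+y)$, $y\ge0$, span a finite-dimensional space, so finitely many of them are linearly dependent.

(2) The left-hand side of \eqref{mp} equals $\int e^{-rA}\hat\nu(-r)\omega(\diff r)$. It vanishes for all $A$ if and only if $\hat\nu(-r)=0$ on $S$. The stated condition is the Blaschke condition for these zeros, so it is necessary.

Conversely, suppose that it holds. Let $B$ be the Blaschke product in the left half-plane with zeros $-r$, $r\in S$, taken real on the real axis. It is analytic across $i\R\setminus\{0\}$, and
\[
|B'(iu)|\le\sum_{r\in S}\frac{2r}{r^2+u^2}\le c\,(1+u^{-2})
\]
for some $c$. So $f:=z^2B/(1-z)^3$ belongs to $H^2$, and its boundary function is locally absolutely continuous with square-integrable derivative. By the Paley--Wiener theorem, $f$ is the transform of a real function $\phi$ on $(0,\infty)$ with $(1+x)\phi\in L^2$. Then $\phi$ is integrable, and $\nu(\diff x)=\phi(x)\diff x$ satisfies \eqref{mp}.

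(3) The function $G(z):=\int_{[1,\infty)}e^{-zu}\Pi(\diff u)$ is entire and bounded on the right half-plane. Suppose that \eqref{mp} holds. Using it for $A\ge1$ shows that $e^z\hat\nu(z)G(z)$ is the transform of a finite signed measure on $[0,\infty)$. So on the left half-plane $G$ is a ratio of bounded analytic functions. By Kre\u{\i}n's theorem (see Chapter 6 of \cite{RR}), an entire function that is such a ratio on both half-planes is of exponential type. This forces $\Pi$ to have bounded support.

\end{document}
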